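\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}

\title{The optimal order of the uniform-minor discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The uniform-minor discrepancy $\delta_r(U)$ of an $n\times n$ unitary matrix measures how far the diagonal algebra and its conjugate by $U$ are from finite free position. Ueda proved that $\delta_r(U)\ge\frac{n-3}{2n}$ for flat $U$ and $2\le r\le n-2$. We determine the order of the minimum throughout this range of $r$. With $k=\min\{r,n-r\}$ and an absolute constant $c>0$, the minimum over all unitary matrices lies between $ck$ and $k$, and the minimum over real orthogonal matrices lies between $ck^2$ and $2k^2$. Hence no unitary improves on the Haar average by more than a constant factor.

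The lower bounds follow from an inequality for Hermitian involutions of order $n$: the squares of the principal minors sum to at least $cn^{3/2}$, and to at least $cn^{5/2}$ in the real case. Both exponents are sharp. The inequality also shows that the largest second stabilizer R\'enyi entropy of a pure fermionic Gaussian state on $N$ modes is $N-\frac32\log_2N+O(1)$. Finally, for $n\ge10$ we remove the flatness assumption from Ueda's bound for $\delta_2$ and from its equality case.
\end{abstract}

\section{Introduction}

We write $[n]:=\{1,\dots,n\}$ and $N_{n,r}:=\binom nr$. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$, and $\circ$ is the entrywise product. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean or operator norm and the Frobenius norm. The diagonal matrix with diagonal $z$ is $D_z$. The field $\F$ is $\mathbb C$ or $\mathbb R$, and
$$
\nu:=1\quad\text{if }\F=\mathbb C,\qquad \nu:=2\quad\text{if }\F=\mathbb R.
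$$
We denote by $\cU_n(\F)$ the group of unitary matrices over $\F$. The letters $c,C$ denote positive absolute constants which may change from line to line.

The finite free convolutions $\chi_A\boxplus_n\chi_B$ and $\chi_A\boxtimes_n\chi_B$ of Marcus, Spielman and Srivastava \cite{MSS22} are the expected characteristic polynomials of $A+QBQ^*$ and $AQBQ^*$, where $Q$ is a Haar unitary. Arizmendi, Lehner and Rosenmann \cite{ALR25} studied matrices in {\it finite free position}, for which the expectation is already realized by $Q=I_n$. Ueda \cite{U26} asked whether one unitary $U$ can replace $Q$ for all diagonal $A$ and $B$, and showed that this is possible only for $n\le3$. To measure the failure, Ueda introduced the {\it uniform-minor discrepancy}
\begin{equation}\label{eq:delta}
\delta_r(U):=\sum_{|I|=|J|=r}\left(|\det U[I,J]|^2-\frac1{N_{n,r}}\right)^2=\sum_{|I|=|J|=r}|\det U[I,J]|^4-1 .
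\end{equation}
It is the mean-square error in the $r$-th coefficient of $\chi_A\boxtimes_n\chi_B$ when $Q$ is replaced by $U$ and the diagonal entries of $A,B$ are independent and uniform on the unit circle \cite[Theorem 4.6]{U26}.

We shall use two results of \cite{U26}, both for $n\ge4$. First, every unitary $U$ satisfies
\begin{equation}\label{eq:mono}
\delta_1(U)\le\delta_2(U)\le\dots\le\delta_{\lfloor n/2\rfloor}(U),\qquad \delta_r(U)=\delta_{n-r}(U)
\end{equation}
\cite[Theorem 4.4]{U26}. Second, call $U$ {\it flat} if all its entries have modulus $n^{-1/2}$, that is, if $\delta_1(U)=0$. Then
\begin{equation}\label{eq:ueda}
\delta_2(U)\ge\frac{n-3}{2n}\qquad\text{for flat }U,
\end{equation}
with equality exactly when $\sqrt nU$ is {\it S-Hadamard}, meaning that both $\sqrt nU$ and its entrywise square are complex Hadamard matrices \cite[Theorem 5.2]{U26}.

By \eqref{eq:mono}, the bound \eqref{eq:ueda} extends to $\delta_r$ for $2\le r\le n-2$. It stays below $1/2$, whereas the average of $\delta_r$ over the unitary group is $r(n-r)/(n+1)$. This leaves room for highly structured matrices that are much closer to finite free position than a random one.

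\begin{prob}\label{prob:main}
What is the order of $\min_U\delta_r(U)$ as a function of $n$ and $r$? In particular, can it stay bounded as $r$ and $n-r$ grow?
\end{prob}

Our main result, Theorem~\ref{thm:main}, answers this problem. For $2\le r\le n-2$ and $k:=\min\{r,n-r\}$,
$$
ck\le\min_{U\in\cU_n(\mathbb C)}\delta_r(U)\le k,
\qquad
ck^2\le\min_{U\in\cU_n(\mathbb R)}\delta_r(U)\le2k^2 .
$$
The upper bounds come from Haar averages, and the lower bounds need no flatness. Thus the obstruction in \cite{U26} grows linearly with $k$. For real matrices, including normalized real Hadamard matrices, it grows quadratically. We do not determine the best constant $c$.

The lower bounds are deduced from an inequality which no longer involves $r$. Let $\cI_n$ be the set of Hermitian $n\times n$ matrices $R$ over $\F$ with $R^2=I_n$, and put
$$
F(R):=\sum_{I\subset[n]}\bigl(\det R[I,I]\bigr)^2,
$$
where the empty minor is $1$. Theorem~\ref{thm:F} states that
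\begin{equation}\label{eq:introF}
F(R)\ge c\,n^{\nu+1/2}\qquad\text{for all }R\in\cI_n,
\end{equation}
and the exponent is sharp. Up to the factor $2^n$, the number $F(R)$ is the probability that two independent samples of the determinantal process with kernel $(I_n+R)/2$ coincide. The Cauchy--Schwarz inequality gives $F(R)\ge cn^{1/2}$, and we know of no earlier bound of larger order that holds for every $R$.

The same sum appears in quantum information theory, where its averages over random fermionic Gaussian states have been computed exactly \cite{STT26,TST26}. Inequality \eqref{eq:introF} supplies the matching bound for every pure Gaussian state. It follows that their largest second stabilizer R\'enyi entropy on $N$ modes is $N-\frac32\log_2N+O(1)$ (Corollary~\ref{cor:fermion}). We also prove, by a separate computation, that \eqref{eq:ueda} and its equality case hold for all unitary matrices when $n\ge10$ (Proposition~\ref{prop:delta2}).

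To prove \eqref{eq:introF}, we remove one index at a time by a random Schur complement. Let $G$ and $B$ be the matrices with off-diagonal entries $|R_{jk}|^2$ and $R_{jk}^2$ and zero diagonal. We construct a potential $\Phi$ for which the gain in $\log F$ and the change in $\Phi$ add up, to leading order, to at least $(\frac12+\Tr G^4+\Tr B^4)/n$ per step. The matrix $G$ is nearly doubly stochastic, so $\Tr G^4$ is essentially at least $1$. In the real case $B=G$, which accounts for the larger exponent. This calculation needs control on the entries of $R$. When that control is lacking, we show that a greedily chosen index gives a sufficient gain.

The Schur complement step is the usual conditioning of a determinantal measure \cite{Ly03}. Revealing coordinates while tracking a potential is familiar from correlation rounding \cite{RT12} and localization schemes \cite{CE22}. Traces of powers of the matrix of squared moduli play a related role in Tanner's work on spectral statistics \cite{T01}.

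Section~\ref{sec2} sets up the recursion, and Section~\ref{sec3} computes its effect on the potential. Inequality \eqref{eq:introF} is proved in Section~\ref{sec4}. Section~\ref{sec5} contains the solution of Problem~\ref{prob:main} and the other applications.

\section{Involutions and Schur complements}\label{sec2}

Let $\varepsilon$ be uniform on $\{\pm1\}^n$. Since $\det(D_\varepsilon+R)=\sum_I\det R[I,I]\prod_{j\notin I}\varepsilon_j$, we have
\begin{equation}\label{eq:Feps}
F(R)=\E\det(D_\varepsilon+R)^2 .
\end{equation}
For an $n\times r$ matrix $V$ and $|I|=r$, we abbreviate $V_I:=V[I,[r]]$.

\begin{lem}\label{lem:proj}
If $V^*V=I_r$, then $F(2VV^*-I_n)=2^n\sum_{|I|=r}|\det V_I|^4$.
\end{lem}
\begin{proof}
Put $K=VV^*$ and $I=\{j:\varepsilon_j=1\}$, and let $P$ be the coordinate projection onto $I^c$. Then $D_\varepsilon+2K-I_n=2(K-P)$. If $|I|\ne r$, then either the ranges or the kernels of $K$ and $P$ share a nonzero vector, so $K-P$ is singular. If $|I|=r$, then
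$$
\det(K-P)=\sum_{T\supset I}(-1)^{n-|T|}\det K[T,T]=\pm|\det V_I|^2,
$$
because $K$ has rank $r$. Now apply \eqref{eq:Feps}.
\end{proof}

Let $n\ge2$ and $R\in\cI_n$. Write $R=D_d+A$, where $d\in[-1,1]^n$ and $A$ has zero diagonal. For $i\in[n]$ and $\sigma=\pm1$ with $\sigma+d_i\ne0$, define
\begin{equation}\label{eq:child}
R^{i,\sigma}:=\bigl(R_{jk}-\zeta A_{ji}A_{ik}\bigr)_{j,k\ne i},\qquad \zeta:=\frac1{\sigma+d_i}.
\end{equation}

\begin{lem}\label{lem:rec}
We have $R^{i,\sigma}\in\cI_{n-1}$ and $\Tr R^{i,\sigma}=\Tr R-\sigma$. Let $\sigma$ be a random sign with mean $\mu$, where either $|d_i|,|\mu|<1$ or $\mu=d_i$. Then
\begin{equation}\label{eq:jensen}
\log F(R)\ge\gamma(d_i,\mu)+\E\log F(R^{i,\sigma}),
\end{equation}
where $\gamma(d_i,\mu):=\E\bigl[2\log(1+\sigma d_i)-\log(1+\sigma\mu)\bigr]$.
\end{lem}
\begin{proof}
Let $a=(A_{ji})_{j\ne i}$, and let $R'$ be $R$ without its $i$-th row and column. The equation $R^2=I_n$ says that $\|a\|^2=1-d_i^2$, $R'a=-d_ia$ and $R'^2=I_{n-1}-aa^*$. As $\zeta\|a\|^2=\sigma-d_i$, we obtain
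$$
(R'-\zeta aa^*)^2=I_{n-1}+\bigl(-1+2\zeta d_i+\zeta(\sigma-d_i)\bigr)aa^*=I_{n-1},
$$
as well as the formula for the trace.

Condition on $\varepsilon_i=\sigma$ in \eqref{eq:Feps} and take the Schur complement of the $(i,i)$-entry. This gives
$$
F(R)=\frac12\sum_{\sigma=\pm1}(1+\sigma d_i)^2F(R^{i,\sigma}).
$$
A term with $\sigma+d_i=0$ is omitted, since the $i$-th row of $D_\varepsilon+R$ then vanishes. If $\sigma$ has mean $\mu$, the right-hand side is the expectation of $(1+\sigma d_i)^2(1+\sigma\mu)^{-1}F(R^{i,\sigma})$. Jensen's inequality yields \eqref{eq:jensen}.
\end{proof}

We attach to $R$ the Hermitian matrices $G:=A\circ\overline A$ and $B:=A\circ A$, and the numbers
$$
t_i:=\sum_jG_{ij}^2=(G^2)_{ii}=(B^2)_{ii},\qquad s_i:=d_i^2+t_i,\qquad x:=\|d\|^2 .
$$
The following estimate holds without any restriction on $R$.

\begin{lem}\label{lem:greedy}
If $\sigma$ has mean $d_i$, then $\gamma(d_i,d_i)+\frac14\E\,x(R^{i,\sigma})\ge\frac14x(R)+\frac14s_i$.
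\end{lem}
\begin{proof}
We have $\gamma(d_i,d_i)=\sum_{\ell\ge1}d_i^{2\ell}/(2\ell(2\ell-1))\ge d_i^2/2$. The diagonal of $R^{i,\sigma}$ is $(d_j-\zeta G_{ji})_{j\ne i}$. If $|d_i|<1$, then $\E\zeta=0$ and $\E\zeta^2=(1-d_i^2)^{-1}\ge1$. If $|d_i|=1$, then $G_{ji}=0$ for all $j$. In both cases $\E\,x(R^{i,\sigma})\ge x-d_i^2+t_i$.
\end{proof}

\section{The potential and its drift}\label{sec3}

We need the following further functions of $R\in\cI_n$:
\begin{gather*}
y:=\Tr G^2,\qquad S:=x+y=\sum_is_i,\qquad q:=\langle d,Gd\rangle,\\
\bar d:=\frac{\Tr R}n,\qquad m:=n\bar d^{\,2},\qquad \Lambda:=\sum_{j,k}|R_{jk}|^6 .
\end{gather*}
The {\it potential} is
\begin{equation}\label{eq:Phi}
\Phi:=x-q+\frac m2+\frac y2+\frac{\Tr G^3+\Tr B^3}3,\qquad\text{and we put}\qquad v:=\Phi-\frac x4 .
\end{equation}
The $j$-th row of $G$ has sum $1-d_j^2$. Hence $\|G\|,\|B\|\le1$, while $\|A\|\le2$. Together with $m\le x$, this shows that $|\Phi|,|v|\le CS$. For $n\ge2$ we also have $s_i\ge d_i^2+(1-d_i^2)^2/n\ge1/n$, so $S\ge1$.

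For the rest of this section we assume that $n\ge2$ and
$$
\eta:=\Lambda^{1/6}\le\frac16,\qquad\text{and we put}\qquad\theta:=\eta^{1/3}.
$$
We write $O^*(X)$ for a quantity bounded in modulus by $CS^CX$. The Cauchy--Schwarz inequality gives $t_j^2\le\sum_kG_{jk}^3$. Therefore
\begin{equation}\label{eq:small}
|R_{jk}|\le\eta,\qquad \sum_jt_j^2\le\Lambda,\qquad t_j\le\eta^3,\qquad \frac1n\le s_j\le2\eta^2 .
\end{equation}
In \eqref{eq:child} we now have $|\zeta|\le2$ and $\zeta^2=1+O(\eta)$.

\subsection{Removing one index}

For a function $f$ of involutions, let $\Delta f:=f(R^{i,\sigma})-f(R)$.

\begin{lem}\label{lem:inc}
For $H\in\{G,B\}$, the following identities hold up to errors $O^*(\theta s_i)$:
\begin{align*}
\Delta x&=-2\zeta(Gd)_i-d_i^2+t_i,\\
\Delta q&=-2\zeta(G^2d)_i-2d_i(Gd)_i+(Gd)_i^2+(G^3)_{ii}+\zeta\xi_i,\\
\Delta y&=-2t_i+4(G^3)_{ii}+2(B^3)_{ii}+\zeta\xi_i,\\
\Delta\Tr H^3&=3(H^4)_{ii}-3(H^3)_{ii}+\zeta\xi_i .
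\end{align*}
Here $\xi\in\mathbb R^n$ differs from line to line, does not depend on $\sigma$, and satisfies $\|\xi\|=O^*(\theta)$.
\end{lem}
\begin{proof}
Regard $R^{i,\sigma}$ as an $n\times n$ matrix whose $i$-th row and column vanish. A hat on a vector or matrix means that all entries with an index $i$ are set to zero. Let $a,g,h$ be the $i$-th columns of $A,G,H$. Their $i$-th entries vanish, $g_j=|h_j|=|a_j|^2$, and $\|g\|^2=\|h\|^2=t_i$. In particular, $|(H^3)_{ii}|\le t_i$ and $(Gd)_i^2\le xt_i$.

By \eqref{eq:child}, passing to $R^{i,\sigma}$ replaces $d$ by $d':=\hat d-\zeta g$ and $H$ by $\hat H+X_H$, where
\begin{gather*}
X_H:=-\zeta N_H+\zeta^2(hh^*-D_g^2),\\
N_G:=\overline A\circ(aa^*)+A\circ(\bar aa^T),\qquad N_B:=2A\circ(aa^*).
\end{gather*}
The formula for $\Delta x$ follows at once. For the others we need the bounds
\begin{equation}\label{eq:N}
\|N_H\|_F+\|X_H\|_F\le C\sqrt{t_i},\qquad \|N_H\|+\|X_H\|\le C\theta\sqrt{t_i}.
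\end{equation}
Each of the three entrywise products above has the same singular values as $Y:=D_g^{1/2}AD_g^{1/2}$, and $\|Y\|_F^2=(G^3)_{ii}\le t_i$. Put $M:=AD_gA$. Then $\|M\|_F\le4\sqrt{t_i}$, and by \eqref{eq:small}
$$
|M_{jl}|\le\sqrt{(Gg)_j(Gg)_l}\le\eta^{3/2}\sqrt{t_i}.
$$
Consequently,
$$
\|Y\|^4\le\|Y^2\|_F^2=\sum_{j,l}g_jg_l|M_{jl}|^2\le t_i\Bigl(\sum_{j,l}|M_{jl}|^4\Bigr)^{1/2}\le4\eta^{3/2}t_i^2 .
$$
Since $\eta^{3/8}\le\theta$ and $\|hh^*-D_g^2\|_F\le t_i\le\theta\sqrt{t_i}$, this proves \eqref{eq:N}.

{\bf The increment of $q$.} Direct expansion and \eqref{eq:N} give
\begin{align*}
\langle d',\hat Gd'\rangle&=q-2d_i(Gd)_i-2\zeta\bigl((G^2d)_i-d_it_i\bigr)+\zeta^2(G^3)_{ii},\\
\langle d',X_Gd'\rangle&=-\zeta\langle d,N_Gd\rangle+\zeta^2\Bigl((Gd)_i^2-\sum_jd_j^2g_j^2\Bigr)+O^*(\theta t_i).
\end{align*}
Both $d_it_i$ and $\sum_jd_j^2g_j^2$ are $O(\eta t_i)$. We take $\xi_i=-\langle d,N_Gd\rangle=O^*(\theta\sqrt{t_i})$.

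{\bf The increment of $y$.} Since $\hat G$ has zero diagonal,
$$
\|\hat G+X_G\|_F^2=y-2t_i-2\zeta\Tr(GN_G)+2\zeta^2(G^3)_{ii}+\zeta^2\|N_G\|_F^2+O(t_i^{3/2}).
$$
The entries of $N_G$ are $z_{jk}+\overline{z_{jk}}$ with $z_{jk}=A_{ik}A_{kj}A_{ji}$. Hence
$$
\|N_G\|_F^2=2(G^3)_{ii}+2(B^3)_{ii},\qquad \Tr(GN_G)=2\bigl(A(G\circ A)A\bigr)_{ii}.
$$
The vector $\xi_i=-2\Tr(GN_G)$ therefore satisfies $\|\xi\|\le16\|G\circ A\|_F\le16\Lambda^{1/2}$.

{\bf The increment of $\Tr H^3$.} As $H$ has zero diagonal, $\Tr\hat H^3=\Tr H^3-3(H^3)_{ii}$. Next,
$$
\Tr(\hat H^2X_H)=-\zeta\Tr(\hat H^2N_H)+\zeta^2\bigl((H^4)_{ii}-t_i^2-\Tr(\hat H^2D_g^2)\bigr),
$$
where $0\le\Tr(\hat H^2D_g^2)\le\sum_jt_jg_j^2\le\eta^3t_i$. By \eqref{eq:N}, the terms $\Tr(\hat HX_H^2)$ and $\Tr X_H^3$ are $O^*(\theta t_i)$. We take $\xi_i=-3\Tr(\hat H^2N_H)$, for which $|\xi_i|\le3y\|N_H\|=O^*(\theta\sqrt{t_i})$.
\end{proof}

\subsection{Averaging over the index}

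We now choose $i$ uniformly and, given $i$, let $\sigma$ have mean $\mu_i:=2d_i-\bar d$. Note that $|\mu_i|\le3\eta\le1/2$. With $\E$ denoting expectation over $\sigma$, put
$$
\cL f:=\sum_{i=1}^n\E\,\Delta f,\qquad \Gamma:=\sum_{i=1}^n\gamma(d_i,\mu_i).
$$
Let $e:=n^{-1/2}(1,\dots,1)^T$ and $G_0:=G-ee^T$. Set $B_0:=B$ if $\F=\mathbb C$, and $B_0:=G_0$ if $\F=\mathbb R$. The quantity
$$
\cE:=\|G_0d\|^2+\Tr G_0^4+\Tr B_0^4\ge0
$$
will be the surplus over the rate $\nu+\frac12$.

\begin{prop}\label{prop:drift}
There is an absolute constant $C_0\ge1$ such that $\cE\le C_0S$ and the following hold.
\begin{enumerate}[\rm (1)]
\item $\Gamma+\cL\Phi=\nu+\frac12+\cE+O^*(\theta)$.
\item $\Gamma+\frac14\cL x\ge\frac14S+O^*(\theta)$.
\item $\cL S\le-\frac12S+C_0(1+\cE)+O^*(\theta)$.
\item $\Delta v=O^*(\theta)$ for all $i,\sigma$, and $\sum_i\E(\Delta v)^2\le C_0S+O^*(\theta)$.
\item $\cL\Lambda\le\bigl(C_0\cE+O^*(\theta)\bigr)\Lambda+C_0S/n$.
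\end{enumerate}
\end{prop}
\begin{proof}
The bound $\cE\le C_0S$ follows from $\|G_0\|\le2$ and $\|G_0\|_F^2\le2(y+1)$. Let $\approx$ denote equality up to $O^*(\theta)$.

{\bf (1)} Since $\|G_0e\|=\|Ge-e\|\le\eta^2$ and $\langle e,d\rangle^2=m$, we have
\begin{equation}\label{eq:split}
\|Gd\|^2\approx m+\|G_0d\|^2,\qquad \Tr G^4+\Tr B^4\approx\nu+\Tr G_0^4+\Tr B_0^4 .
\end{equation}
The second relation uses $B=G$ in the real case. From $\zeta=(\sigma-d_i)/(1-d_i^2)$ we get
$$
w_i:=\E\zeta=\frac{d_i-\bar d}{1-d_i^2}.
$$
Thus $|w_i|\le3\eta$, $\|w\|\le2\sqrt x$, and $w$ is within $2\eta^2\sqrt x$ of $d-\langle e,d\rangle e$. It follows that
$$
\langle w,Gd\rangle\approx q-m,\qquad \langle w,G^2d\rangle\approx\|Gd\|^2-m,\qquad \langle w,\xi\rangle\approx0 .
$$
Summing the identities of Lemma~\ref{lem:inc} over $i$, we find
\begin{equation}\label{eq:drifts}
\begin{aligned}
\cL x&\approx-x-2q+2m+y,\\
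\cL q&\approx-2q-\|Gd\|^2+2m+\Tr G^3,\\
\cL y&\approx-2y+4\Tr G^3+2\Tr B^3,\\
\cL\Tr H^3&\approx3\Tr H^4-3\Tr H^3 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:rec},
\begin{equation}\label{eq:dm}
\Delta m=\frac{m+1-2\sigma n\bar d}{n-1},\qquad\text{so}\qquad \cL m=\frac n{n-1}(1-m)\approx1-m .
\end{equation}
Taylor's formula gives $\gamma(d_i,\mu_i)=d_i^2-\frac12(\mu_i-2d_i)^2+O(|d_i|^3+|\mu_i|^3)$, and hence $\Gamma\approx x-m/2$. When these formulas are added with the coefficients in \eqref{eq:Phi}, the terms $x$, $q$, $y$, $\Tr G^3$ and $\Tr B^3$ all cancel. What remains is
$$
\Gamma+\cL\Phi\approx\frac12+\|Gd\|^2-m+\Tr G^4+\Tr B^4 .
$$
Now (1) follows from \eqref{eq:split}.

{\bf (2)} We have $\Gamma+\frac14\cL x\approx\frac34x-\frac12q+\frac14y$, and $q\le x$.

{\bf (3)} Note that $2(m-q)=-2\langle d,G_0d\rangle\le\frac12x+2\cE$. Also $|\Tr H^3|\le(y\Tr H^4)^{1/2}$, so
$$
4\Tr G^3+2\Tr B^3\le\tfrac12y+18(\Tr G^4+\Tr B^4).
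$$
Insert these bounds in \eqref{eq:drifts} and use \eqref{eq:split}.

{\bf (4)} By Lemma~\ref{lem:inc} and \eqref{eq:dm},
$$
|\Delta v|\le C\bigl(|(Gd)_i|+|(G^2d)_i|+|\bar d|\bigr)+\xi_i'+O^*(s_i)
$$
for a vector $\xi'$ with $\|\xi'\|=O^*(\theta)$. The three terms in parentheses are $O^*(\eta)$, and for each of them the sum of squares over $i$ is at most $x$. Finally, $\sum_is_i^2\le2\eta^2S$.

{\bf (5)} For complex numbers $z,h$ we have
$$
|z+h|^6\le|z|^6+6|z|^4\operatorname{Re}(\bar zh)+C\bigl(|z|^4|h|^2+|h|^6\bigr).
$$
Apply this to the entries \eqref{eq:child}, take expectations and sum over $i$. Each entry of $R$ is deleted for at least one $i$. With $W:=AD_wA$, we therefore get
\begin{equation}\label{eq:LL}
\cL\Lambda\le-\Lambda+6\sum_{j,k}|R_{jk}|^5|W_{jk}|+C\sum_{j,k}|R_{jk}|^4(G^2)_{jk}+C\Lambda^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $|W_{jk}|^2\le\|w\|^2(G^2)_{jk}\le\|w\|^2\sqrt{t_jt_k}$. Moreover, $W$ is Hermitian and $\|W\|\le12\eta$. Using $2t_jt_k\le t_j^2+t_k^2$ and \eqref{eq:small}, we obtain
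$$
\sum_{j,k}|W_{jk}|^6\le\|w\|^4\sum_jt_j^2\sum_k|W_{jk}|^2=O^*(\eta^2\Lambda).
$$
By H\"older's inequality, the first sum in \eqref{eq:LL} is $O^*(\theta\Lambda)$.

The diagonal part of the second sum is $\sum_jd_j^4t_j\le\Lambda^{2/3}(\sum_jt_j^3)^{1/3}\le\eta\Lambda$. For the off-diagonal part we use $(G^2)_{jk}\le(G_0G)_{jk}+1/n$. The norm of $G_0$ is at most $\cE^{1/4}$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By the Riesz--Thorin theorem, it is at most $2\cE^{1/6}$ on $\ell^3$. Applying this to the columns of $G$, we get
$$
\sum_{j,k}G_{jk}^2(G^2)_{jk}\le\Lambda^{2/3}\Bigl(\sum_{j,k}|(G_0G)_{jk}|^3\Bigr)^{1/3}+\frac yn\le2\cE^{1/6}\Lambda+\frac Sn .
$$
Since $C\cE^{1/6}-1\le C_0\cE$ for a suitable $C_0$, this proves (5).
\end{proof}

\section{A sharp lower bound for principal minors}\label{sec4}

\begin{thm}\label{thm:F}
There is an absolute constant $c>0$ such that $F(R)\ge c\,n^{\nu+1/2}$ for all $n\ge1$ and all $R\in\cI_n$.
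\end{thm}

Proposition~\ref{prop:drift} (1) gives the desired rate as long as $S$ and $\Lambda$ are under control. We shall subtract two penalties from $\Phi$, so that the modified potential exceeds $x/4-C$ only when this control is available. The constants are chosen as follows.

Call $R\in\cI_n$ {\it regular} if $\Lambda\le n^{-1/3}$ and $S\le n^{2b}$. For such $R$ we have $\theta\le n^{-1/54}$. We can thus fix $b\in(0,1/8]$ so small that every term $O^*(\theta)$ in Proposition~\ref{prop:drift} is $O(n^{-1/100})$ for regular $R$. Put
$$
\beta:=\frac1{16C_0},\qquad \alpha:=\frac\beta{3C_0},\qquad \epsilon:=\frac{\alpha b}2,\qquad \tau:=\min\Bigl\{\frac1{100},\,b,\,\beta\epsilon\Bigr\}.
$$
With $\psi(z):=\beta^{-1}\log(1+\exp(\beta z))$, define on $\cI_n$
$$
Z_n:=1+n^{1/2}\Lambda+n^{-b}S,\qquad
\Psi_n:=\Phi-\psi(v-\epsilon\log n)-\alpha\log Z_n .
$$

\begin{lem}\label{lem:step}
For all sufficiently large $n$ and all regular $R\in\cI_n$,
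$$
\Gamma+\sum_{i=1}^n\E\bigl[\Psi_{n-1}(R^{i,\sigma})-\Psi_n(R)\bigr]\ge\nu+\frac12-Cn^{-\tau},
$$
where $\sigma$ has mean $\mu_i=2d_i-\bar d$.
\end{lem}
\begin{proof}
Write $o$ for any quantity that is $O(n^{-\tau})$. For large $n$ we have $\eta\le1/6$, so Proposition~\ref{prop:drift} applies.

{\bf The first penalty.} We have $0<\psi'<1$ and $0<\psi''\le\beta\psi'$. Hence
$$
\psi(z+h)\le\psi(z)+\psi'(z)(h+\beta h^2)\qquad\text{for }|h|\le1 .
$$
Take $z=v-\epsilon\log n$ and $h=\Delta v+\epsilon\log\frac n{n-1}$, and put $\lambda:=\psi'(z)$. By Proposition~\ref{prop:drift} (4), we have $|h|\le1$ for large $n$, and
$$
\sum_i\E[h+\beta h^2]\le\cL v+2\epsilon+2\beta C_0S+o\le\cL v+\frac12+\frac S8+o .
$$
Let $T$ be the left-hand side of the lemma with the term $-\alpha\log Z_n$ left out of $\Psi_n$, and likewise for $\Psi_{n-1}$. Since $v=\Phi-x/4$, parts (1) and (2) of the proposition give
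\begin{align*}
T&\ge(1-\lambda)(\Gamma+\cL\Phi)+\lambda\Bigl(\Gamma+\frac14\cL x-\frac12-\frac S8\Bigr)+o\\
&\ge\nu+\frac12+(1-\lambda)\cE+\lambda\Bigl(\frac S8-3\Bigr)+o .
\end{align*}
If $S\ge48$, then $S/8-3\ge S/16\ge\beta\cE$. If $S<48$, then $v$ and $\cE$ are bounded, and $\lambda\le\exp(\beta v)n^{-\beta\epsilon}=o$. In both cases
\begin{equation}\label{eq:T}
T\ge\nu+\frac12+\beta\cE+o .
\end{equation}

{\bf The second penalty.} We use $(n-1)^{1/2}\le n^{1/2}$ and $(n-1)^{-b}\le n^{-b}(1+2b/n)$. Together with parts (3) and (5) of the proposition and $2b\le1/4$, they give
\begin{align*}
\sum_i\E\bigl[Z_{n-1}(R^{i,\sigma})-Z_n(R)\bigr]
&\le n^{1/2}\cL\Lambda+n^{-b}\Bigl(\Bigl(1+\frac{2b}n\Bigr)\cL S+2bS\Bigr)\\
&\le(C_0\cE+o)\,n^{1/2}\Lambda+C_0Sn^{-1/2}+2C_0n^{-b}(1+\cE)+o\\
&\le(3C_0\cE+o)\,Z_n(R).
\end{align*}
The logarithm is concave, so the second penalty lowers $T$ by at most $3\alpha C_0\cE+o=\beta\cE+o$. The lemma now follows from \eqref{eq:T}.
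\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Suppose first that $s_i<20/n$ for all $i$. Then $S<20$ and $\Lambda\le2\sum_is_i^{3/2}\le Cn^{-1/2}$. So $x$, $\Phi$, $v$ and $Z_n$ are bounded, and there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:entry}
\max_is_i<\frac{20}n\quad\Longrightarrow\quad\Psi_n\ge\frac x4-C_1 .
\end{equation}
Define
$$
\Theta_n:=\max\Bigl\{\Psi_n,\ \frac x4-C_1\Bigr\},\qquad
\omega_n:=\min_{R\in\cI_n}\bigl(\log F(R)-\Theta_n(R)\bigr)-\Bigl(\nu+\frac12\Bigr)\log n .
$$
Each $\omega_n$ is finite, because $\cI_n$ is compact and $F\ge1$. We claim that
\begin{equation}\label{eq:omega}
\omega_n\ge\omega_{n-1}-Cn^{-1-\tau}\qquad\text{for all large }n .
\end{equation}
By \eqref{eq:jensen} and the definition of $\omega_{n-1}$, it suffices to find, for each $R\in\cI_n$, a random index $i$ and a random sign $\sigma$ with conditional mean $\mu$ such that
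\begin{equation}\label{eq:goal}
\E\bigl[\gamma(d_i,\mu)+\Theta_{n-1}(R^{i,\sigma})\bigr]\ge\Theta_n(R)+\Bigl(\nu+\frac12\Bigr)\log\frac n{n-1}-Cn^{-1-\tau}.
\end{equation}

{\bf The case $\Psi_n(R)<x/4-C_1$.} By \eqref{eq:entry}, some index satisfies $s_i\ge20/n$. Take this index and $\mu=d_i$. Since $\Theta_{n-1}\ge x/4-C_1$ on $\cI_{n-1}$, Lemma~\ref{lem:greedy} bounds the left-hand side of \eqref{eq:goal} from below by $\Theta_n(R)+5/n$. This suffices, as $\frac52\log\frac n{n-1}\le\frac5n$.

{\bf The case $\Psi_n(R)\ge x/4-C_1$.} From $\psi(z)\ge z$ we get
$$
\Psi_n\le\frac x4+\epsilon\log n-\alpha\log Z_n .
$$
Hence $Z_n\le\exp(C_1/\alpha)\,n^{b/2}\le n^b$ for large $n$. Thus $S\le n^{2b}$ and $\Lambda\le n^{b-1/2}\le n^{-1/3}$, so $R$ is regular. Take $i$ uniform and $\mu=\mu_i$. Since $\Theta_{n-1}\ge\Psi_{n-1}$ and $\Theta_n(R)=\Psi_n(R)$, we obtain \eqref{eq:goal} by dividing the inequality of Lemma~\ref{lem:step} by $n$.

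This proves \eqref{eq:omega}. The errors are summable, so $\inf_n\omega_n>-\infty$. As $\Theta_n\ge-C_1$, the theorem follows.
\end{proof}

\section{The order of the discrepancy}\label{sec5}

\subsection{Maximal minors}

For an $n\times r$ matrix $V$ over $\F$ with $V^*V=I_r$, let
$$
\kappa(V):=N_{n,r}\sum_{|I|=r}|\det V_I|^4 .
$$
By the Cauchy--Binet formula, the numbers $|\det V_I|^2$ sum to $1$. Thus $\kappa(V)\ge1$, with equality when all maximal minors have the same modulus.

\begin{thm}\label{thm:kappa}
Let $1\le r\le n-1$ and $k=\min\{r,n-r\}$. Every such $V$ satisfies
$$
\kappa(V)\ge ck^\nu,\qquad\text{and hence}\qquad\max_{|I|=r}|\det V_I|^2\ge\frac{ck^\nu}{N_{n,r}} .
$$
If $V$ consists of $r$ columns of a Haar distributed element of $\cU_n(\F)$, then
\begin{equation}\label{eq:haar}
\E\,\kappa(V)=\binom{r+\nu}\nu\binom{n-r+\nu}\nu\Big/\binom{n+\nu}\nu\le\binom{k+\nu}\nu .
\end{equation}
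\end{thm}
\begin{proof}
Replacing the range of $V$ by its orthogonal complement changes the sign of $2VV^*-I_n$. By Lemma~\ref{lem:proj}, this does not change $\kappa$. So for the lower bound we may assume $r\le n/2$.

Put $p_I:=|\det V_I|^2$. For $|T|=2r$, put $p(T):=\sum_{I\subset T}p_I$. If $p(T)>0$, orthonormalizing the columns of $V[T,[r]]$ gives a $2r\times r$ matrix whose maximal minors have squared moduli $p_I/p(T)$. Lemma~\ref{lem:proj} and Theorem~\ref{thm:F} then yield
$$
\sum_{I\subset T}p_I^2\ge c\,4^{-r}r^{\nu+1/2}p(T)^2 .
$$
Each $I$ lies in $L:=\binom{n-r}r$ sets $T$, so $\sum_Tp(T)=L$. Summing over $T$ and using the Cauchy--Schwarz inequality, we get
$$
L\sum_Ip_I^2\ge c\,4^{-r}r^{\nu+1/2}\frac{L^2}{N_{n,2r}} .
$$
Now $LN_{n,r}=N_{n,2r}\binom{2r}r$ and $\binom{2r}r\ge4^r/(2\sqrt r)$. Hence $\kappa(V)\ge cr^\nu$. The bound on the maximum follows from $\max_Ip_I\ge\sum_Ip_I^2$.

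Formula \eqref{eq:haar} is a standard Gaussian calculation. Let $X$ be an $n\times r$ standard Gaussian matrix over $\F$. Then $V=X(X^*X)^{-1/2}$ has the required law and is independent of $X^*X$, and $|\det X_I|^2=|\det V_I|^2\det X^*X$. By Gram--Schmidt orthogonalization, $\det X^*X$ is a product of independent squared norms of standard Gaussian vectors in $\F^j$, for $n-r<j\le n$. These squared norms have second moments $j(j+\nu)$. The same holds for $|\det X_I|^2$ with $1\le j\le r$. Therefore
$$
\E|\det V_I|^4=\prod_{j=1}^rj(j+\nu)\Big/\prod_{j=n-r+1}^nj(j+\nu),
$$
and multiplication by $N_{n,r}^2$ gives \eqref{eq:haar}.
\end{proof}

\begin{rem}
Take $r=\lfloor n/2\rfloor$ in \eqref{eq:haar}. By Lemma~\ref{lem:proj}, some $R\in\cI_n$ has $F(R)\le Cn^{\nu+1/2}$. So the exponent in Theorem~\ref{thm:F} is sharp over both fields.
\end{rem}

\subsection{The discrepancy $\delta_2$ without flatness}

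Theorem~\ref{thm:kappa} will bound $1+\delta_r$ from below. To pass to $\delta_r$ itself for small $r$, we need a positive lower bound that holds for all unitary matrices.

\begin{prop}\label{prop:delta2}
Let $n\ge10$. Every $U\in\cU_n(\mathbb C)$ satisfies $\delta_2(U)\ge\frac{n-3}{2n}$, and equality holds if and only if $\sqrt nU$ is S-Hadamard.
\end{prop}
\begin{proof}
Put $P:=U\circ\overline U$, $Q:=U\circ U$ and $T:=(P\circ U)U^*$. For $z=U_{ij}U_{lk}$ and $z'=U_{ik}U_{lj}$, expand
$$
|z-z'|^4=|z|^4+|z'|^4+4|zz'|^2+2\operatorname{Re}\bigl((z\overline{z'})^2\bigr)-4\bigl(|z|^2+|z'|^2\bigr)\operatorname{Re}(z\overline{z'}).
$$
Summation over all $i,l,j,k$ counts each minor of order two four times. By \eqref{eq:delta},
\begin{equation}\label{eq:delta2}
1+\delta_2(U)=\frac12\|P\|_F^4+\|PP^T\|_F^2+\frac12\|QQ^*\|_F^2-2\operatorname{Re}\Tr T^2 .
\end{equation}
Let $Y:=P-ee^T$. Its rows and columns sum to zero. Let $\rho_i$ be the norm of its $i$-th row, and put $\Sigma_p:=\sum_i\rho_i^p$. Then $\|P\|_F^4=(1+\Sigma_2)^2\ge1+2\Sigma_2+\Sigma_4$. Keeping only the diagonal entries of $YY^T$ and of $QQ^*$, we get
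$$
\|PP^T\|_F^2=1+\|YY^T\|_F^2\ge1+\Sigma_4,\qquad
\|QQ^*\|_F^2\ge\frac{1+2\Sigma_2}n+\Sigma_4 .
$$
Moreover,
$$
\operatorname{Re}\Tr T^2\le\|T\|_F^2=\sum_{i,j}P_{ij}^3=\frac{1+3\Sigma_2}n+\sum_{i,j}Y_{ij}^3\le\frac{1+3\Sigma_2}n+\Sigma_3 .
$$
The last inequality is strict unless $Y=0$, because a nonzero row of $Y$ has a negative entry. Substitution in \eqref{eq:delta2} gives
$$
\delta_2(U)\ge\frac{n-3}{2n}+\sum_i\rho_i^2\Bigl(\frac12-\frac5n+2\Bigl(\rho_i-\frac12\Bigr)^2\Bigr)\ge\frac{n-3}{2n}.
$$
Equality forces $Y=0$, that is, $U$ is flat. The equality case of \eqref{eq:ueda} completes the proof.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that, for $2\le r\le n-2$ and $k=\min\{r,n-r\}$,
$$
ck\le\min_{U\in\cU_n(\mathbb C)}\delta_r(U)\le\frac{r(n-r)}{n+1}\le k,
\qquad
ck^2\le\min_{U\in\cU_n(\mathbb R)}\delta_r(U)\le2k^2 .
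$$
\end{thm}
\begin{proof}
By \eqref{eq:delta}, the number $1+\delta_r(U)$ is the average of $\kappa(U[[n],J])$ over all $J$ with $|J|=r$. The upper bounds therefore follow from \eqref{eq:haar}. Indeed, the Haar average of $\delta_r$ equals $r(n-r)/(n+1)$ for $\nu=1$, and is at most $k(k+3)/2\le2k^2$ for $\nu=2$. Theorem~\ref{thm:kappa} also gives $1+\delta_r(U)\ge ck^\nu$ for every $U\in\cU_n(\F)$.

It remains to absorb the term $1$. For $n\ge4$ the function $\delta_2$ has no zero: by \eqref{eq:mono} a zero would be flat, contrary to \eqref{eq:ueda}. Compactness for $4\le n\le9$ and Proposition~\ref{prop:delta2} for $n\ge10$ give an absolute constant $c_2>0$ with $\delta_2\ge c_2$. By \eqref{eq:mono}, we have $\delta_r\ge c_2$ as well. Hence $\delta_r\ge\frac{c_2}{1+c_2}(1+\delta_r)$.
\end{proof}

Summing over $r$ bounds the error for both convolutions. Let $z_1,\dots,z_n,w_1,\dots,w_n$ be independent and uniform on the unit circle.

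\begin{cor}
For $n\ge4$ and $U\in\cU_n(\mathbb C)$, the mean-square errors
$$
\E\bigl|(\chi_{D_z+UD_wU^*}-\chi_{D_z}\boxplus_n\chi_{D_w})(0)\bigr|^2
\quad\text{and}\quad
\E\bigl|(\chi_{D_zUD_wU^*}-\chi_{D_z}\boxtimes_n\chi_{D_w})(1)\bigr|^2
$$
are equal and are at least $cn^2$. Their average over Haar distributed $U$ is $n(n-1)/6$.
\end{cor}
\begin{proof}
Write $z_I=\prod_{i\in I}z_i$. Expansion in principal minors and the Cauchy--Binet formula give
\begin{align*}
\det(D_z+UD_wU^*)&=\sum_{|I|=|J|}|\det U[I,J]|^2z_{I^c}w_J,\\
\det(I_n-D_zUD_wU^*)&=\sum_{|I|=|J|}(-1)^{|I|}|\det U[I,J]|^2z_Iw_J .
\end{align*}
Haar averaging replaces $|\det U[I,J]|^2$ by $1/N_{n,|I|}$, and the monomials are orthonormal. So both errors equal $\sum_r\delta_r(U)$. Now use Theorem~\ref{thm:main} and \eqref{eq:haar}.
\end{proof}

Our last application concerns pure fermionic Gaussian states on $N$ modes. Such a state is determined by its covariance matrix $\Omega$, a real antisymmetric matrix of order $2N$ with $\Omega^2=-I_{2N}$. Its second stabilizer R\'enyi entropy is
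$$
M_2=N-\log_2\sum_{I\subset[2N]}\bigl(\det\Omega[I,I]\bigr)^2;
$$
see \cite[(3.5) and (3.12)]{TST26}. For a Haar random Gaussian state, the sum has mean $4^N/{\sf Cat}_{N+1}$, where ${\sf Cat}_j$ is the $j$-th Catalan number; see \cite{STT26} and \cite[(4.6)]{TST26}.

\begin{cor}\label{cor:fermion}
The maximum of $M_2$ over pure fermionic Gaussian states on $N$ modes is $N-\frac32\log_2N+O(1)$. The same formula holds for the Haar average of $M_2$.
\end{cor}
\begin{proof}
The matrix ${\rm i}\Omega$ is a Hermitian involution, and its principal minors of odd order vanish. So the sum above equals $F({\rm i}\Omega)$, and Theorem~\ref{thm:F} gives $M_2\le N-\frac32\log_2N+C$ for every state. Since $4^N/{\sf Cat}_{N+1}\le CN^{3/2}$, Jensen's inequality gives $\E M_2\ge N-\frac32\log_2N-C$.
\end{proof}

For this ensemble and R\'enyi index $2$, the second assertion improves the error $O(\log N)$ in \cite[(2.7)]{TST26} to $O(1)$.

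\begin{rem}
The upper bounds in Theorem~\ref{thm:main} come from random matrices, which are not flat. We do not know whether flat unitary matrices attain the order $k$ for all $n$ and $r$.
\end{rem}

\end{document}
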